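# Replaying Every Strategy: Statistical Model Checking of Terminating MDPs whose Probabilities Change

Claude

*Autonomous unpublished manuscript*

**Abstract.** Statistical model checking of Markov decision processes (MDPs) normally assumes that each state-action pair has one fixed successor distribution. We let the distribution be chosen anew at every step, depending on the entire past, from an unknown set attached to the pair. We assume that every run ends almost surely under all such choices, and we count runs rather than transitions. Let there be $n$ states and $N$ pairs.

Our main result is a replay theorem. For any finite set $\Pi$ of strategies, with probability $1-\delta$, the steps of $33Nk$ runs can be reassembled into $k$ runs of *every* strategy in $\Pi$, of which only $O(\log(|\Pi|/\delta))$ are unfinished. Neither run lengths nor transition probabilities enter the bound. Consequently, $O(N\log(|\Pi|/\delta)/\varepsilon^2)$ runs give every strategy an estimate for any given path property that lies between its worst-case and best-case value, up to $\varepsilon$. Some fixed MDPs already require this many runs.

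Given a bound $H$ on the expected run length, we also extract one ordinary MDP that is $\varepsilon$-close, under all strategies, to an MDP drawn from the unknown sets. This takes $\tilde O(n^2N/\varepsilon^2)$ runs, where $H$ enters only through $\log\log H$. Finally, reporting a reachability value between the robust value and the system's actual average value takes $\tilde\Theta(nN/\varepsilon^2)$ runs in the worst case. The last two algorithms take time exponential in $n$.

## 1 Introduction

A *Markov decision process* (MDP) describes a system in which a controller picks actions and chance picks their outcomes. When the probabilities are unknown, *statistical model checking* (SMC) runs the system and returns an answer that is $\varepsilon$-accurate with probability $1-\delta$. Without actions, this is simple. One performs $O(\log(1/\delta)/\varepsilon^2)$ runs and counts those that satisfy the property. It does not matter how long the runs are or what the property is. The count even stays meaningful if the probabilities drift.

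With actions, the usual method estimates one distribution per state-action pair and solves the resulting uncertain model [3]. Kueffner, Meggendorfer, Weininger and Wienhöft [12] made this method sound and far more economical by using confidence sequences. They ask for as few samples as possible, but leave that aim informal. They close by asking for an extension to transition probabilities that change. Such change is common: components wear out, other agents adapt, and an abstract state stands for different concrete states at different visits.

However, under change there is no single distribution to estimate. A state that was easy to reach while its predecessor was being estimated may never appear again. Moreover, competing with the best strategy in hindsight needs exponentially many runs [17]. One can always run each strategy separately, as in scheduler sampling [13], but then the cost is proportional to the number of strategies.

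### Contributions

We reduce SMC of MDPs to the case without actions, even under arbitrary change. Throughout, there are $n$ observed states and $N$ state-action pairs. The distributions of each pair lie in an unknown closed convex set, and all runs end almost surely.

1. **Replay (Thm. 1).** A single sampler supplies $k$ runs for every strategy in a finite set $\Pi$, using at most $33Nk$ real runs. Only $O(\log(|\Pi|/\delta))$ runs per strategy are unfinished. Strategies may use memory and randomisation.
2. **Evaluation (Cor. 1, Prop. 1).** For a finite set $\Phi$ of path properties, $O(N\log(|\Pi||\Phi|/\delta)/\varepsilon^2)$ runs place all estimates between the corresponding worst-case and best-case values, up to $\varepsilon$. The term $N\log|\Pi|/\varepsilon^2$ is necessary on a family of fixed MDPs.
3. **One model for everything (Thm. 2).** Given a bound $H$ on the expected run length, we learn an ordinary MDP that is close in total variation, under all strategies, to an MDP drawn from the unknown sets. The number of runs is polynomial in $N$ and $1/\varepsilon$, and doubly logarithmic in $H$.
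4. **Optimal reachability (Thms. 3 and 4).** A betting variant of the sampler attains the robust value, up to $\varepsilon$, on the real system, so its success frequency serves as the estimate. It uses $\tilde O(nN/\varepsilon^2)$ runs. In the worst case this is optimal up to logarithmic factors, for every $\varepsilon\le 1/32$.

These results concern runs, not computation. Items 3 and 4 enumerate all memoryless deterministic strategies, and we report no implementation.

### Related Work

*Changing probabilities.* The closest results bound regret in episodes with a fixed horizon $h$, $S$ states per layer and $A$ actions. Over $K$ episodes, Tian et al. [17] obtain $\tilde O(h^2(SA)^{1/3}K^{2/3})$ against an unobserved opponent. Appel and Kosoy [2] obtain $\tilde O(h\sqrt{S^3AK})$ for unknown robust MDPs, with an inefficient algorithm built on a betting market. Liu et al. [14] reach the rate $\sqrt K$ for simultaneous moves, a stronger benchmark that we do not treat. These works consider one additive objective and need a horizon. To our knowledge, no polynomial bound was known for unbounded reachability under change, or for evaluating all strategies or learning a model under change.

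*Fixed probabilities.* Regret bounds independent of the horizon are known for stationary MDPs [19, 20]. Exploration without a known objective is studied in [10]. These analyses rely on the samples of a pair being identically distributed.

*Reusing samples.* Many policies can be evaluated on shared data through trajectory trees [11], per-pair queues [15] or trajectory synthesis [18], all in stationary settings. Our replay uses only steps that occur *after* they are requested, which keeps it valid under change. The capacity in our routing rule resembles the critical loading of Engel's probabilistic abacus [6]. We combine that rule with multiplicative weights [7].

## 2 Preliminaries

### 2.1 Changing Systems

An *arena* has a set $S$ of $n$ states, an initial state $\hat s\in S$, nonempty finite action sets $A(s)$, and two further *terminal* states $\top$ and $\bot$. We put $N=\sum_s|A(s)|$. A *run* is a path from $\hat s$ to a terminal state. A *property* is a function $\varphi$ from runs to $[0,1]$.

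A *strategy* maps each finite path to a distribution over the available actions. The memoryless deterministic strategies form the set $\Pi^{\mathsf{MD}}$, with $\ln|\Pi^{\mathsf{MD}}|=\sum_s\ln|A(s)|\le n\ln N$.

A *system* maps each history and action to a distribution over $S\cup\{\top,\bot\}$. The history, which we also call the *log*, contains all earlier runs and the current partial run. An MDP is a system whose distribution depends only on the current pair. We call that distribution the *row* of the pair.

An *envelope* $\mathcal U$ assigns a nonempty closed convex set of distributions $\mathcal U(s,a)$ to each pair. A system *conforms* to $\mathcal U$ if every distribution it uses at $(s,a)$ lies in $\mathcal U(s,a)$. This covers hidden state, because conditioning on the log averages the distributions of the hidden states.

**Assumption.** The envelope is *terminating*: for every conforming system and every strategy, a terminal state is reached almost surely.

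This holds, for example, if supports are fixed, there are no end components, and nonzero probabilities have some unknown positive lower bound. The method of [12] also removes end components beforehand.

Let $\underline v(\pi,\varphi)$ and $\overline v(\pi,\varphi)$ be the infimum and supremum, over conforming systems, of the expectation of $\varphi$ on a run of $\pi$. The *robust value* is
$$V_{\mathrm{rob}}=\sup_\pi\underline v(\pi,\Diamond\top).$$
The *actual value* $V_i$ is the supremum over strategies of the probability that run $i$ reaches $\top$, given the log before that run.

### 2.2 Statistical Model Checking

An algorithm knows the arena, chooses actions and observes successors. It knows neither the system nor the envelope. We count runs, since a self-loop with arbitrarily rare exits to $\top$ and $\bot$ rules out any bound on transitions in terms of the arena.

> **Problem: Online MDP-SMC under Change**
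>
> **Input:** An arena, access to a system conforming to an unknown terminating envelope $\mathcal U$, and $\varepsilon,\delta\in(0,1/2]$.
>
> **Output,** correct with probability at least $1-\delta$, for one of three tasks:
>
> - **Evaluate.** Given finite sets $\Pi$ of strategies and $\Phi$ of properties, numbers $v(\pi,\varphi)$ that all satisfy $\underline v(\pi,\varphi)-\varepsilon\le v(\pi,\varphi)\le\overline v(\pi,\varphi)+\varepsilon$.
> - **Model.** An MDP $\hat M$ for which some conforming MDP $M$ has the following property: under every strategy, the path distributions of $\hat M$ and $M$ are within total variation distance $\varepsilon$.
> - **Optimise.** After some number $\tau\ge1$ of runs, a number $v$ with $V_{\mathrm{rob}}-\varepsilon\le v\le\frac1\tau\sum_{i\le\tau}V_i+\varepsilon$.

If the system is an MDP, we may take all sets $\mathcal U(s,a)$ to be singletons. The tasks then become the usual $\varepsilon$-approximation problems. Under change, some slack is unavoidable.

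**Example 1.** Place $n$ states in a line, each with two actions. One system ends in $\top$ exactly when the actions of the run spell a secret word. Another always ends in $\bot$. Their actual values are $1$ and $0$, but distinguishing them takes $\Omega(2^n)$ runs. So the actual value cannot be estimated from both sides with polynomially many runs (compare [17]).

## 3 Online MDP-SMC by Replay

Each strategy gets a *passenger* that builds a virtual run. The passenger waits at a pair until the real run plays that pair, and may then adopt the outcome as its own next step. The difficulty is to steer one real run so that no strategy waits too long, although the system decides where the run goes. All proofs are in App. A.

### 3.1 The Shuttle Rule

Fix a capacity $\eta>0$, and suppose that a mass $m(s,a)\ge0$ waits at each pair.

**Shuttle rule.** In state $s$, play an action $a$ that maximises $m(s,a)$, breaking ties in a fixed order. Move the fraction
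$$\alpha=\min\{1,\eta/m(s,a)\}$$
of that mass to the observed successor, with $\alpha=1$ if $m(s,a)=0$. There the mass may be divided among the actions in any way. Mass that reaches a terminal state is removed.

**Lemma 1.** *Suppose there is initially no mass. Before each run, mass may be removed anywhere and at most $\eta$ is added at $\hat s$. Then, for every sequence of outcomes, each step moves at most $\eta$, and after each run the total mass is at most $\eta(N-n)$.*

The number of steps does not appear in this bound. This is why our results need no horizon.

### 3.2 Replaying Every Strategy

Fix $\Pi$, $\delta$ and an integer $k$, and put
$$\eta=\frac1{8N},\qquad R=\Big\lceil4\log_2\frac{2|\Pi|}\delta\Big\rceil,\qquad \ell=\Big\lceil\frac{32Nk}R\Big\rceil .$$
The *replay sampler* performs $R$ phases of $\ell$ runs each.

*Passengers.* The passenger of $\pi$ uses private coins and is initially idle.

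1. Before each real run, an idle passenger starts a virtual run at $\hat s$ with probability $\eta$.
2. On arriving at $s\in S$, it draws an action $a$ from $\pi$, applied to its virtual path, and waits at $(s,a)$.
3. When the sampler plays $(s,a)$, the passenger boards with the current probability $\alpha$. It decides this before the outcome is drawn. If it boards, it appends the outcome to its path.
4. At a terminal state it becomes idle. At the end of a phase, it abandons any unfinished virtual run and becomes idle.

*The sampler.* The sampler never sees the passengers' coins. In phase $j$ it holds a distribution $w_j$ on $\Pi$, with $w_1$ uniform. It applies the shuttle rule to
$$m(s,a)=\sum_\pi w_j(\pi)\Pr[\text{the passenger of }\pi\text{ waits at }(s,a)].$$
Here the probability is over the coins, with the log held fixed.

Let $\lambda_j(\pi)$ be the expected fraction of the runs of phase $j$ for which the passenger is not idle at rule 1, again with the log held fixed. The next weights favour strategies that had to wait:
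$$w_{j+1}(\pi)\propto w_j(\pi)\,(1+\lambda_j(\pi)).$$

**Theorem 1 (Replay).** *Let $\Pi$ be any finite set of strategies and let $k\ge R$. The replay sampler performs at most $33Nk$ runs, and the following hold.*

1. *For every completed log, with probability at least $1-\delta$ over the coins, every passenger starts at least $k$ virtual runs. Each passenger abandons at most $R$.*
2. *Let the system conform to a terminating envelope $\mathcal U$. For each $\pi$, the virtual runs can be completed and extended to a sequence $\rho_1,\rho_2,\dots$ that is distributed as successive runs of $\pi$ on some system conforming to $\mathcal U$. If the real system is an MDP, they are independent runs of $\pi$ on that MDP.*

Thus any confidence interval or confidence sequence for the runs of a single strategy applies to the virtual runs. It only has to allow for at most $R$ unknown outcomes.

**Corollary 1.** *Evaluate can be solved with $O\big(N\log(|\Pi||\Phi|/\delta)/\varepsilon^2\big)$ runs. The sampler depends on $\Phi$ only through $|\Phi|$.*

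For memoryless strategies, the sampler only stores one probability per strategy and pair. Each step then takes a number of arithmetic operations polynomial in $N$ and $|\Pi|$.

### 3.3 Extracting One Stationary Model

To cover all strategies and properties at once, we replay $\Pi^{\mathsf{MD}}$. Each passenger collects empirical rows that are accurate wherever its own strategy is likely to go. Different passengers may disagree about the same pair, since they used it at different times.

We settle these disagreements with a game. One player picks actions and tries to reach poorly estimated rows. The other picks, for each pair, whose row to use. Replay gives the second player a good answer to each memoryless strategy separately. Positional determinacy then yields one choice of rows that works against all strategies.

**Theorem 2.** *Suppose a number $H\ge1$ is given that bounds the expected run length for all strategies and all systems conforming to $\mathcal U$. Then Model can be solved with*
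$$O\left(\frac{nN}{\varepsilon^2}\Big(n\log\big(N\log\tfrac{H}{\varepsilon\delta}\big)+\log\tfrac1\delta\Big)\right)$$
*runs.*

The model $\hat M$ can be handed to an ordinary probabilistic model checker. Every probability computed in it lies in $[\underline v-\varepsilon,\overline v+\varepsilon]$, even if the strategy and the property are chosen after seeing the data.

### 3.4 Attaining the Robust Value

Optimise asks for a value that the real system supports, so virtual runs are not enough. Instead, we let the strategies bet on reaching $\top$.

Each $\pi\in\Pi^{\mathsf{MD}}$ has a *wealth* $w(\pi)$, initially $1/|\Pi^{\mathsf{MD}}|$, and *stakes* $q(\pi,s)$, initially $0$. Its *free wealth* is $f(\pi)=w(\pi)-\sum_sq(\pi,s)$. The *betting sampler* repeats three steps.

1. **Stake.** For every $\pi$, replace $q(\pi,\cdot)$ by $(1-\eta)\,q(\pi,\cdot)+\eta f(\pi)\mathbf 1_{\hat s}$.
2. **Run.** Apply the shuttle rule to $m(s,a)=\sum_{\pi:\pi(s)=a}q(\pi,s)$, moving the fraction $\alpha$ of each stake in this sum.
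3. **Settle.** Remove the stakes $y(\pi)$ that reached the terminal state, and let $y$ be their sum. If that state is $\bot$, set $w(\pi)\leftarrow(w(\pi)-y(\pi))/(1-y)$ for every $\pi$.

**Theorem 3.** *Run the betting sampler with $\eta=\varepsilon/(4N)$ for*
$$K=\Big\lceil\frac{11N}{\varepsilon^2}\ln\frac{2|\Pi^{\mathsf{MD}}|}\delta\Big\rceil$$
*runs. The fraction of runs that reach $\top$ solves Optimise.*

## 4 Lower Bounds

For Evaluate, fixed MDPs are already as hard as Cor. 1 allows. The following is the standard Assouad argument, in the spirit of the lower bound in [10].

**Proposition 1.** *Let $2\le d\le A\le2^d$, $\varepsilon\le1/32$ and $\delta\le1/8$. There is an arena with $n=2d+1$ and $N=A+4d$ on which Evaluate, for $\Pi^{\mathsf{MD}}$ and the single property $\Diamond\top$, needs $\Omega(N\log|\Pi^{\mathsf{MD}}|/\varepsilon^2)$ runs in the worst case. This holds even if the system is an MDP.*

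A model answers all these queries, so Model needs $\Omega(nN/\varepsilon^2)$ runs on these arenas. This leaves a gap of about $n$ to Thm. 2.

For Optimise, change has a price. In stationary finite-horizon MDPs, the leading term as $\varepsilon\to0$ is $N/\varepsilon^2$ up to logarithms [20]. Under change with a fixed horizon and fixed $\varepsilon$, the bound of [17] is still nearly linear in $N$. Without a horizon, an extra factor of about $n$ is necessary even at constant precision.

**Theorem 4.** *There is a constant $c>0$ with the following property. Let $A\ge2$ and $d\ge1$ satisfy $A^{d+1}\ge2^{28}$, and let $\varepsilon\le1/32$ and $\delta\le1/8$. There is an arena with $n=1+(d+1)A^d$ and $N=1+(d+1)A^{d+1}$ such that every algorithm solving Optimise uses, on some system, more than*
$$\frac{c\,nN}{(d+1)^3\varepsilon^2}$$
*runs with probability at least $1/2$. That system is an MDP during each run and changes at times fixed in advance.*

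On these arenas and for constant $\delta$, Thm. 3 is optimal up to a factor $O(\log^3N)$.

## 5 Conclusion

For terminating systems, SMC of MDPs does not need fixed transition probabilities. At a cost of $O(N)$ real runs per virtual run, all strategies in a finite set can be simulated together, with logarithmically many runs left unfinished. This yields estimates for arbitrary path properties and a single stationary model. A betting variant of the same routing rule gives nearly optimal run counts for reachability.

Three questions remain open. Can the run counts of Thms. 2 and 3 be achieved in polynomial time per step? Does Model need about $nN$ or about $n^2N$ runs? Can the $\log\log H$ in Thm. 2 be removed?

## A Proofs

We use four standard facts.

- **Ville.** A nonnegative supermartingale that starts at $1$ ever reaches $1/\delta$ with probability at most $\delta$.
- **Hoeffding–Azuma.** The average of $k$ adapted $[0,1]$-valued variables exceeds the average of their conditional means by more than $x$ with probability at most $e^{-2kx^2}$. The lower tail satisfies the same bound.
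- **Change of measure** [1, 16]. We have $\mathrm{TV}\le\sqrt{\mathrm{KL}/2}$. If two terminating MDPs differ in one row, the KL divergence between the logs of a bounded number of runs equals the divergence of the rows times the expected number of plays of that pair in the first MDP.
- **Positional determinacy** [5]. In a finite turn-based stochastic reachability game, both players have optimal memoryless deterministic strategies.

### A.1 The Shuttle Rule

*Proof of Lemma 1.* A step moves $\min\{\eta,m(s,a)\}\le\eta$. Write $m(s)=\sum_am(s,a)$. We claim that before every step, $m(s)\le\eta|A(s)|$ at the current state and $m(s)\le\eta(|A(s)|-1)$ at all other states.

The chosen action has $m(s,a)\ge m(s)/|A(s)|$. So the mass left behind at $s$ is at most
$$\max\big\{m(s)-\eta,\ m(s)(1-1/|A(s)|)\big\}\le\eta(|A(s)|-1).$$
The successor, which may be $s$ itself, then gains at most $\eta$ and becomes the current state. If it is terminal, all states satisfy the smaller bound, and these bounds sum to $\eta(N-n)$. Adding at most $\eta$ at $\hat s$ establishes the claim for the first step of each run. ∎

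### A.2 Replay

*Proof of Theorem 1.* The number of runs is $R\ell\le32Nk+R\le33Nk$.

*Part 1.* A passenger abandons at most one virtual run per phase, so at most $R$ in total.

Fix the log. Within a phase, the masses start at zero and evolve as in Lemma 1, because rule 1 adds at most $\eta$. Hence
$$\sum_\pi w_j(\pi)\lambda_j(\pi)\le\eta N=1/8.$$
By the update of the weights,
$$\sum_\pi\prod_{j\le R}(1+\lambda_j(\pi))\le|\Pi|\,(9/8)^R .$$

Let $B_j(\pi)\in[0,1]$ be the realised fraction of runs in phase $j$ for which the passenger is not idle at rule 1. With the log fixed, these variables are independent across phases and have means $\lambda_j(\pi)$. Since $2^x\le1+x$ on $[0,1]$ and $9/8\le2^{1/4}$, Markov's inequality gives
$$\Pr\Big[\exists\pi:\sum_jB_j(\pi)>R/2\Big]\le|\Pi|\,(9/8)^R\,2^{-R/2}\le|\Pi|\,2^{-R/4}\le\delta/2 .$$

Outside this event, every passenger tosses its starting coin at least $R\ell/2\ge16Nk$ times. View these tosses as a prefix of an infinite independent sequence. The first $16Nk$ of them have $2k$ heads in expectation. By the Chernoff bound, they have fewer than $k$ heads with probability at most $e^{-k/4}\le\delta/(2|\Pi|)$. A union bound proves Part 1.

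*Part 2.* Fix any conforming MDP $M_0$. When the passenger abandons a run, complete it in $M_0$ with fresh randomness, keeping the pending action. After the last phase, generate further runs of $\pi$ in $M_0$. This defines $\rho_1,\rho_2,\dots$, in which every action is drawn from $\pi$.

Consider a virtual history $g$ of positive probability that ends in a pair $(s,a)$. Split the event that $g$ occurs according to the real step that supplies the next outcome, with one more case for an outcome supplied by $M_0$. Each case is determined before that outcome is drawn. The real outcome depends on the past only through the log, with a conditional law in $\mathcal U(s,a)$.

The law of the outcome given $g$ is therefore an average of elements of $\mathcal U(s,a)$, and so belongs to $\mathcal U(s,a)$. These conditional laws define a conforming system, and the $\rho_i$ are its runs under $\pi$. By induction and termination, they are almost surely finite. If the real system is an MDP, take the singleton envelope. ∎

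*Proof of Corollary 1.* Apply Thm. 1 with error $\delta/2$ and
$$k=\Big\lceil\max\Big\{\frac{2R}\varepsilon,\ \frac2{\varepsilon^2}\ln\frac{4|\Pi||\Phi|}\delta\Big\}\Big\rceil .$$
The coins are independent of the log, so Part 1 also holds unconditionally.

Let $v(\pi,\varphi)$ be the average of $\varphi$ over the first $k$ virtual runs, counting abandoned ones as $0$. It differs from $\frac1k\sum_{i\le k}\varphi(\rho_i)$ by at most $R/k\le\varepsilon/2$. By Part 2, the mean of $\varphi(\rho_i)$ given $\rho_1,\dots,\rho_{i-1}$ lies in $[\underline v,\overline v]$. Hoeffding–Azuma with deviation $\varepsilon/2$, applied to both tails and all $(\pi,\varphi)$, fails with total probability at most $\delta/2$. ∎

### A.3 One Stationary Model

For distributions $P,Q$, write $h(P,Q)=\sum_r(\sqrt{P(r)}-\sqrt{Q(r)})^2$. The next lemma is a truncated form of the known chain rule for Hellinger distance (compare [9]).

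**Lemma 2.** *Let $\hat M$ and $M$ be MDPs on the same arena. Let $b(s,a)\in[0,1]$ satisfy $h(\hat M(s,a),M(s,a))\le b(s,a)$ whenever $b(s,a)<1$. Suppose that a strategy satisfies*
$$\mathbb E_{\hat M}\Big[1-\prod_t(1-b(s_t,a_t))\Big]\le\theta\le1.$$
*Then its path distributions in $\hat M$ and $M$ are within total variation distance $6\sqrt\theta$.*

*Proof.* Total variation on paths is the supremum over finite time horizons, so fix one. All expectations are taken in $\hat M$.

Let $\beta=\sum_tb(s_t,a_t)$. Since $1-e^{-\beta}\ge\frac12\min\{1,\beta\}$, we have $\mathbb E\min\{1,\beta\}\le2\theta$. Cut the path just before the outcome of the first step at which the partial sum of $b$ reaches $1$. A cut occurs with probability at most $2\theta$. The sum $\beta'$ of $b$ over the retained steps satisfies $\beta'<1$ and $\mathbb E\beta'\le2\theta$.

Let $Y$ be the product, over the retained steps, of the square root of the likelihood ratio of $M$ to $\hat M$. A step whose two rows have distance $h_t$ contributes a factor with conditional mean $1-h_t/2$. Hence $Y/\prod_t(1-h_t/2)$ has mean $1$. Moreover,
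$$\prod_t(1-h_t/2)\ge1-\beta'/2\ge1/(1+\beta').$$

Put $u=1-\mathbb EY$. As $\mathbb EY^2\le1$, we have $\mathbb E(Y-1)^2\le2u$. By Cauchy–Schwarz and $\beta'^2\le\beta'$,
$$1\le\mathbb E[Y(1+\beta')]=1-u+\mathbb E\beta'+\mathbb E[(Y-1)\beta']\le1-u+2\theta+2\sqrt{u\theta}.$$
Since $2\sqrt{u\theta}\le u/2+2\theta$, it follows that $u\le8\theta$.

Now $\mathbb EY$ is the Hellinger affinity of the two laws of the cut path. So their total variation distance is at most $\sqrt{2u}\le4\sqrt\theta$. Undoing the cut adds at most $2\theta$. ∎

*Proof of Theorem 2.* Let $\Pi=\Pi^{\mathsf{MD}}$ and use the replay sampler with error $\delta/3$. Define
$$T=\frac{3kH|\Pi|}\delta,\qquad G=\{0\}\cup\{\pm2^{-j}:1\le j\le\lceil\log_2T\rceil+3\},$$
$$L=n+2+8\ln\frac{3n|\Pi||G|^{n+2}}\delta .$$
Choose the least $k$ with $k\ge36(R+nL)/\varepsilon^2$. Since $L$ depends on $k$ only doubly logarithmically and $\ln|\Pi|\le n\ln N$, the number $33Nk$ has the stated order.

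With probability at least $1-\delta/3$, all passengers start $k$ virtual runs. By Thm. 1(2) and Markov's inequality, with probability at least $1-\delta/3$, the first $k$ virtual runs of each passenger contain at most $T$ steps in total.

*Step 1: accuracy of the rows.* Consider the real steps from $s$ within the first $k$ virtual runs of $\pi$. Let $\nu^\pi(s)$ be their number, and let $c^\pi(s,r)$ count those with outcome $r$. Let $\bar c^\pi(s,r)$ be the sum of the probabilities that the system gave to $r$ at these steps. For $\nu^\pi(s)>0$, define
$$\hat P^\pi_s=c^\pi(s,\cdot)/\nu^\pi(s),\qquad P^\pi_s=\bar c^\pi(s,\cdot)/\nu^\pi(s).$$
The row $\hat P^\pi_s$ is observable, and $P^\pi_s\in\mathcal U(s,\pi(s))$ by convexity.

We compare the two rows using a geometric grid of exponential supermartingales, as in [8]. Fix $\pi$ and $s$, and abbreviate the counts as $c_r$ and $\bar c_r$. For $\gamma\in G^{n+2}$, the process
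$$\exp\sum_r\big(\gamma_rc_r-(e^{\gamma_r}-1)\bar c_r\big)$$
is a supermartingale. Indeed, boarding precedes the outcome, and $\sum_rP(r)e^{\gamma_r}\le\exp\sum_rP(r)(e^{\gamma_r}-1)$. By Ville's inequality, with probability at least $1-\delta/3$, all these processes stay below $3n|\Pi||G|^{n+2}/\delta$. From now on, assume that all three good events hold.

Let $\chi_r=(c_r-\bar c_r)^2/(c_r+\bar c_r)$, with $0/0=0$. Then $(\sqrt{c_r}-\sqrt{\bar c_r})^2\le\chi_r$. If $\chi_r<1$, take $\gamma_r=0$. Otherwise the number
$$g=\frac{|c_r-\bar c_r|}{2(c_r+\bar c_r)}$$
lies in $[1/(4T),1/2]$. Take $\gamma_r\in G$ with the sign of $c_r-\bar c_r$ and with $g/2<|\gamma_r|\le g$. Using $e^x-1\le x+x^2$ for $|x|\le1$, we get
$$\gamma_rc_r-(e^{\gamma_r}-1)\bar c_r\ge\tfrac12|\gamma_r|\,|c_r-\bar c_r|\ge\chi_r/8 .$$
Therefore $\sum_r\chi_r\le L$, and so
$$h(\hat P^\pi_s,P^\pi_s)\le L/\nu^\pi(s).\tag{1}$$

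*Step 2: the game.* In state $s$, player Max picks an action $a$. Player Min then has two kinds of moves.

- Min may *give up*, which raises an alarm.
- Min may pick some $\pi$ with $\pi(s)=a$ and $\nu^\pi(s)>0$. This raises the alarm with probability $\min\{1,L/\nu^\pi(s)\}$. Otherwise the successor is drawn from $\hat P^\pi_s$.

Play ends at an alarm or a terminal state, and Max wants an alarm. The game depends only on the observed data.

Fix a memoryless deterministic strategy $\pi$ of Max. Let $u(s)$ be the number of its first $k$ virtual runs that were abandoned at $s$, so $\sum_su(s)\le R$. Let Min give up at $s$ with probability $u(s)/(u(s)+\nu^\pi(s))$, read as $1$ if the denominator vanishes. Otherwise let Min pick $\pi$.

Counting the arrivals and departures of the passenger at $r\in S$ gives
$$u(r)+\nu^\pi(r)=k\,\mathbf 1[r=\hat s]+\sum_sc^\pi(s,r).$$
So $(u+\nu^\pi)/k$ solves the equations for the expected numbers of visits in this play, with the random alarms ignored. The expected numbers of visits form the least nonnegative solution, and random alarms only reduce them. Hence the alarm probability is at most
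$$\sum_s\frac{u(s)}k+\sum_{s:\,\nu^\pi(s)>0}\frac{\nu^\pi(s)}k\cdot\frac L{\nu^\pi(s)}\le\frac{R+nL}k\le\frac{\varepsilon^2}{36}.$$

*Step 3: the model.* Max has an optimal memoryless deterministic strategy, so the value of the game is at most $\varepsilon^2/36$. Take an optimal memoryless deterministic strategy of Min.

Where it picks $\pi$ at $(s,a)$, set
$$\hat M(s,a)=\hat P^\pi_s,\qquad M(s,a)=P^\pi_s,\qquad b(s,a)=\min\{1,L/\nu^\pi(s)\}.$$
Where it gives up, let $\hat M(s,a)$ lead to $\bot$, choose any $M(s,a)\in\mathcal U(s,a)$, and set $b(s,a)=1$. The algorithm outputs $\hat M$.

The MDP $M$ conforms to $\mathcal U$. For every strategy, the expectation in Lemma 2 is its alarm probability against this strategy of Min. By (1), the lemma applies with $\theta=\varepsilon^2/36$. ∎

### A.4 Attaining the Robust Value

*Proof of Theorem 3.* Write $\Pi=\Pi^{\mathsf{MD}}$ and $B=\ln(2|\Pi|/\delta)$.

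*Upper inequality.* The conditional success probability of run $i$ is at most $V_i$. By Hoeffding–Azuma, the upper inequality of Optimise fails with probability at most $e^{-2K\varepsilon^2}\le\delta/2$.

*A reference strategy.* Let $D$ be the least solution with values in $[0,1]$ of
$$D(\top)=0,\qquad D(\bot)=1,\qquad D(s)=\min_a\max_{P\in\mathcal U(s,a)}\sum_rP(r)D(r).$$
It is the limit of the iterates that start from $0$ on $S$. Against any strategy, some conforming system reaches $\bot$ within $j$ steps with probability at least the $j$-th iterate. Hence $D(\hat s)\le1-V_{\mathrm{rob}}$. Let $\pi^*$ pick a minimising action in every state.

*A supermartingale.* Let $w$ and $f$ denote the wealth and free wealth of $\pi^*$, and put
$$Q=\sum_sq(\pi^*,s),\qquad X=\sum_sq(\pi^*,s)D(s).$$
Both sums include a stake at a terminal state until it is settled. Note that $f+X\le f+Q=w$.

Let $\Lambda$ be the product of $w/(w-y(\pi^*))$ over the failed runs settled so far, with $w$ taken just before each settlement. Once $i$ runs have begun, define
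$$Z=\Lambda\,\Big(1+\frac Xf\Big)\Big(1+\frac{\eta D(\hat s)}{1-\eta}\Big)^{-i}.$$
Initially $Z=1$. We check each operation.

- *Staking* gives $X'=(1-\eta)X+\eta fD(\hat s)$ and $f'=(1-\eta)f+\eta Q\ge(1-\eta)f$. So $X'/f'\le X/f+\eta D(\hat s)/(1-\eta)$, and $Z$ does not increase.
- *A step* leaves $f$ unchanged. It moves stake of $\pi^*$ only if the action is $\pi^*(s)$, and the amount is fixed before the outcome. By the choice of $\pi^*$, $X$ does not increase in conditional expectation.
- *Settling at $\top$* leaves $X$ unchanged and does not decrease $f$.
- *Settling at $\bot$* first lowers $w$, $Q$ and $X$ by $y^*=y(\pi^*)$, which leaves $f$ unchanged. This multiplies $Z$ by
$$\frac w{w-y^*}\cdot\frac{f+X-y^*}{f+X}\le1,$$
where we used $f+X\le w$. Dividing the wealth by $1-y$ then only increases $f$.

The same cases show that every strategy's free wealth stays positive, so all quantities are well defined. Thus $Z$ is a nonnegative supermartingale. We have $1/(1-\eta)\le1+2\eta$, so by Ville's inequality, with probability at least $1-\delta/2$,
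$$\ln\Lambda\le\ln(2/\delta)+\eta K(D(\hat s)+2\eta).\tag{2}$$

*Counting failures.* Let $y_i\le\eta$ be the total stake settled in run $i$. The wealths always sum to $1$, so the final wealth of $\pi^*$ satisfies
$$\frac1{|\Pi|\,\Lambda}\prod_{i\text{ failed}}\frac1{1-y_i}\le1.$$
Together with (2), this gives
$$\sum_{i\text{ failed}}y_i\le B+\eta K(D(\hat s)+2\eta).\tag{3}$$

If the total stake before a staking operation is $m$, that operation increases it by $\eta-2\eta m$. By Lemma 1, $m\le\eta(N-n)$, and at most $\eta(N-n)$ remains at the end. All other stake has been settled. Therefore
$$\sum_{i\le K}(\eta-y_i)\le2\eta^2(N-n)K+\eta(N-n).\tag{4}$$

Let $F$ be the number of failed runs. All summands in (4) are nonnegative, so $\eta F$ is at most the sum of the left-hand sides of (3) and (4). Using $n\ge1$ and $B\ge\ln2$, we get
$$\frac FK\le D(\hat s)+2\eta N+\frac{B/\eta+N}K\le1-V_{\mathrm{rob}}+\varepsilon .$$
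This is the lower inequality of Optimise. ∎

### A.5 Lower Bounds

In both proofs, let $\Delta=16\varepsilon\le1/2$.

*Proof of Proposition 1.* The state $\hat s$ has $A$ actions. Action $a$ leads to the state $(i,b)\in\{1,\dots,d\}\times\{\pm1\}$ with probability $(1+b\sigma_{a,i}\Delta)/(2d)$, where the signs $\sigma_{a,i}$ are independent and uniform. Each state $(i,b)$ has one action leading to $\top$ and one leading to $\bot$. Then $N\log_2|\Pi^{\mathsf{MD}}|\le15Ad$.

Evaluating all memoryless strategies estimates the probability of every set of successors of every action $a$. Choose signs that agree with these estimates up to $\varepsilon$, if there are any. If the estimates are correct, each chosen row is within total variation $2\varepsilon$ of the true row. Then at most $2\varepsilon d/\Delta=d/8$ of its signs are wrong. So the expected fraction of wrong signs is at most $1/8+\delta\le1/4$.

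Suppose at most $K$ runs are used. Flipping $\sigma_{a,i}$ changes the row of $a$ by KL divergence at most $4\Delta^2/d$. Averaged over $\sigma$, $a$ and $i$, the flip therefore changes the law of the log by total variation at most $\sqrt{2\Delta^2K/(Ad)}$. Hence the expected fraction of wrong signs is at least
$$\tfrac12\Big(1-\sqrt{2\Delta^2K/(Ad)}\Big).$$
This forces $K\ge Ad/(8\Delta^2)$. ∎

*Proof of Theorem 4.* We pose many successive bandit problems on the same arms. A routing network, used as in non-blocking switching [4], lets one strategy solve them all.

*The arena.* Let $W=A^d$. Besides $\hat s$, which has one action, there are nodes $(i,u)$ with $0\le i\le d$ and $u\in\{1,\dots,A\}^d$. For $i<d$, action $a$ at $(i,u)$ is an *edge* to $(i+1,u_2\cdots u_da)$. The $A$ actions at each node $(d,v)$ are its *arms*. There is a unique path of edges from $(0,u)$ to $(d,v)$.

*The systems.* There are $J=\lceil W/(2(d+1))\rceil$ eras, each of $\ell=\lfloor2^{-30}WA/\Delta^2\rfloor\ge1$ runs. After that, the MDP of the last era stays in force. Era $j$ has an entry $(0,u_j)$ and a secret arm $x_j$. Its *secret path* leads from the entry to the node of that arm.

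Let $B_j$ be the union of the earlier secret paths. It has at most $j-1$ nodes in each layer. For uniform $u$ and $v$, each node on the path from $(0,u)$ to $(d,v)$ is uniform in its layer. So that path meets $B_j$ with probability at most $(d+1)(j-1)/W<1/2$.

Let $u_j$ be the first entry from which at least $W/2$ nodes $(d,v)$ are reachable while avoiding $B_j$. Let $C_j$ be the set of their arms, so $|C_j|\ge WA/2$. Draw $x_j$ uniformly from $C_j$.

Put $\kappa_j=2^{j-J}/3$ and $g_j=\kappa_j/(1+\kappa_j)$, so that $g_j=(1-g_j)\kappa_j$. The MDP of era $j$ is as follows.

- From $\hat s$, go to $\top$ with probability $g_j$, and otherwise to $(0,u_j)$.
- An edge that enters $B_j$ from outside leads to $\bot$. All other edges lead to their endpoints.
- An arm leads to $\bot$ with probability $\kappa_j$, and otherwise back to $\hat s$. For $x_j$, the probability is $(1-\Delta)\kappa_j$ instead.

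Each sequence $x$ of secrets defines a system $E_x$. Averaging over $x$ defines a history-dependent system $E^*$, whose next-step law is the posterior average of theirs. These systems conform to terminating envelopes, since every cycle passes through $\hat s$ and each visit there ends the run with probability at least $g_1$.

*The robust value is high.* Nodes in $B_j$ are unreachable in era $j$. So $E_x$ conforms to the envelope that gives each pair the convex hull of its rows in those eras $j$ in which its state is outside $B_j$.

The secret paths are disjoint, so one memoryless strategy follows all of them and plays their arms. In this envelope, the edges of the $j$-th path always lead to their endpoints. Its arm fails with probability at most $(1-\Delta)\kappa_j$, because $\kappa_i\le\kappa_j/2$ for $i<j$. On each lap from $\hat s$, the failure probability is therefore at most $1-\Delta$ times the success probability. Hence
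$$V_{\mathrm{rob}}\ge\frac1{2-\Delta}\ge\frac12+4\varepsilon.\tag{5}$$

*Gains require the secret arm.* Consider any strategy in era $j$ of $E_x$. Let $t$ be the expected number of laps in a run, and let $t'$ be the expected number of plays of $x_j$. Then
$$\Pr[\top]=g_jt,\qquad\Pr[\bot]\ge(1-g_j)\kappa_jt-\Delta\kappa_jt'.$$
The run fails at $x_j$ with probability $(1-\Delta)\kappa_jt'$. Since $\Delta\le1/2$,
$$\Pr[\top]\le\tfrac12+\Delta\Pr[\text{the run fails at }x_j].\tag{6}$$
The last probability is at most $1-\Pr[\top]$. So (6) implies $\Pr[\top]\le1/2+\Delta/2$, and every actual value of $E^*$ is at most $1/2+8\varepsilon$.

*The actual values of $E^*$ are mostly low.* Fix an algorithm, and let it keep playing arbitrarily after it stops. Call an era *lucky* if one of its runs has $V_i>1/2+\varepsilon$ in $E^*$. Whether run $i$ has this property is determined by the log before it.

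Modify the algorithm so that, in the first such run of era $j$, it plays a strategy with conditional success probability above $1/2+\varepsilon$. Let $F_z$ be the event that this run exists and fails at arm $z$. Conditionally on the log before era $j$, inequality (6) gives
$$\varepsilon\Pr[\text{era }j\text{ is lucky}]\le\Delta\Pr[F_{x_j}].\tag{7}$$

Condition also on the earlier secrets, so that $x_j$ is uniform on $C_j$. Let $\Pr_z$ be the law of the era when $x_j=z$. Let $\Pr_0$ be its law when all arms fail with probability $\kappa_j$.

The KL divergence from $\mathrm{Bernoulli}(\kappa_j)$ to $\mathrm{Bernoulli}((1-\Delta)\kappa_j)$ is at most their $\chi^2$-divergence, which is at most $3\Delta^2\kappa_j$. So $\mathrm{KL}(\Pr_0\|\Pr_z)$ is at most $3\Delta^2$ times the expected number of failures at $z$ under $\Pr_0$. These expectations sum to at most $\ell$, and the events $F_z$ are disjoint. Hence
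$$\frac1{|C_j|}\sum_{z\in C_j}{\Pr}_z[F_z]\le\frac1{|C_j|}+\sqrt{\frac{3\Delta^2\ell}{2|C_j|}}\le2^{-13}.$$
By (7), each era is lucky with conditional probability at most $1/512$.

Let $L_j$ be the number of lucky eras among the first $j$. Then $24^{L_j}/(1+24/512)^j$ is a supermartingale. It is at least $8$ whenever $j\ge1$ and $L_j\ge j/16$, because $(1+24/512)^{16}<3$. So, with probability at least $7/8$, we have $L_j<j/16$ for all $1\le j\le J$.

In that case none of the first $16$ eras is lucky, and at most a fraction $1/15$ of any initial segment of runs lies in lucky eras. Consequently,
$$\frac1\tau\sum_{i\le\tau}V_i\le\frac12+\varepsilon+\frac{8\varepsilon}{15}<\frac12+2\varepsilon\qquad\text{for all }\tau\le J\ell.\tag{8}$$

*Conclusion.* By (5), on each $E_x$ the algorithm outputs $v<1/2+3\varepsilon$ with probability at most $\delta$. By averaging, the same holds on $E^*$. By (8) and correctness on $E^*$, it stops within $J\ell$ runs with $v\ge1/2+3\varepsilon$ with probability at most $\delta+1/8$.

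So on $E^*$, and hence on some $E_x$, it stops within $J\ell$ runs with probability at most $3/8$. Finally,
$$J\ell\ge\frac{W^2A}{2^{32}(d+1)\Delta^2},\qquad nN\le4(d+1)^2W^2A,$$
which gives the claimed bound. ∎
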